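\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\keywords{Time-optimal control, nonlocal nonlinearity, null controllability, cost of fast controls}

\begin{document}
\title{Minimal extinction time for a parabolic equation with a nonlocal mortality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least time $T_\beta$ in which a control bounded by $\beta$ drives to zero the solution of $y_t-\Delta y+a(\int_\Omega y)\,y=v\chi_\omega$ with Neumann conditions. The mortality $a$ is locally Lipschitz, non-decreasing and bounded below by a positive constant. The initial datum is bounded and not identically zero outside $\overline\omega$, and the state has no sign constraint. If $\Lambda_\beta$ is the largest mortality that the control can sustain, we prove that $T_\beta$ is of order $1/(\log\beta+\sqrt{\Lambda_\beta})$ as $\beta\to\infty$. For the logistic law, null control in a short time $T$ thus costs $T^{-4}$ instead of $e^{C/T}$. When $a(m)/\log^2m\to\infty$, optimal controls must first make the total population large, and we compute the limit of $\sqrt{\Lambda_\beta}\,T_\beta$ in several geometries. If the uncontrolled region is an interior ball of radius $L$, and the datum is non-negative with support at distance $r<L$ from the center, this limit is $\frac12\big((L-r)^{2/3}+(L+r)^{2/3}\big)^{3/2}$.
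\end{abstract}
\maketitle

\section{Introduction}
Let $\Omega$ be a smooth, bounded and connected open subset of $\R^n$, $n\ge1$, and let $\omega\subset\Omega$ be open and nonempty. We write $\omega_T=\omega\times(0,T)$ and call $D:=\Omega\setminus\overline\omega$ the \emph{refuge}. For $\beta>0$, we consider the time-optimal control problem
\begin{equation}\label{opt}
T_\beta:=\inf\big\{T>0:\ y(T)=0\text{ for some }v\text{ with }\|v\|_{L^\infty(\omega_T)}\le\beta\big\},
\end{equation}
where $y$ solves
\begin{equation}\label{model}
\left\{\begin{array}{rcll}
y_t-\Delta y+a(l(y(t)))\,y&=&v\chi_\omega&\text{in }\Omega\times(0,T),\\
\partial_\nu y&=&0&\text{on }\partial\Omega\times(0,T),\\
y(0)&=&y^0&\text{in }\Omega,
\end{array}\right.
\qquad l(y(t)):=\int_\Omega y(t,x)\dd x .
\end{equation}

System \eqref{model} models a population whose death rate increases with its total size \cite{FG}. Kenne, Djomegne and Mophou \cite{KDM} studied a tracking problem for it under box constraints, and obtained optimality conditions of first and second order. A control acts on this system in two ways. It adds or removes individuals in $\omega$. It also changes the total population, and hence the death rate at every point of the refuge, without waiting for diffusion. We ask whether a population is eliminated faster by first making it larger, and how much time can be gained.

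The following hypotheses are in force throughout.
\begin{assumption}\label{ass}
$ $
\begin{itemize}
\item The function $a:\R\to\R$ is locally Lipschitz and non-decreasing, and $a\ge a_0>0$.
\item The datum $y^0$ belongs to $L^\infty(\Omega)$ and does not vanish almost everywhere in $D$.
\end{itemize}
\end{assumption}
The largest population $M_\beta>0$ and the largest mortality $\Lambda_\beta$ that the control can sustain are given by
\begin{equation}\label{defM}
a(M_\beta)M_\beta=\beta|\omega|,\qquad \Lambda_\beta:=a(M_\beta).
\end{equation}

\begin{remark}
Assumption \ref{ass} covers the bounded mortalities of \cite{KDM} as well as the logistic law $a(m)=a_0+\max(m,0)$. As in \cite{KDM}, the state is not required to stay non-negative. The strong maximum principle in $D$ shows that \eqref{opt} would have no admissible control under that requirement.
\end{remark}

For the linear heat equation, the cost of null controls in a short time $T$ is exponential in $1/T$ \cite{FZ1,Mi}, which corresponds to minimal times of order $1/\log\beta$. For boundary control of an interval, the constant in the exponent found by Dard\'e and Ervedoza \cite{DE} was recently shown to be optimal by Lissy (see the account in \cite{Gl}). Local nonlinearities growing like $|y|\log^p|y|$ with $p>2$ can destroy small-time global null controllability, even when they are dissipative \cite{AT,FZ2}. For nonlinearities depending on integrals of the state, local null controllability is proved in \cite{FLM,HL} by linearization, the nonlocal term being a perturbation. Passing through a large state to improve controllability is the idea of Coron's return method \cite{Co}; see \cite{CDDM} for a parabolic example. We know of no earlier estimate of the minimal time for \eqref{model}.

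Our proofs lead to the heat equation with a large constant damping. In dimension one, an exponential weight conjugates it to the transport-diffusion equation of Coron and Guerrero \cite{CG}. The uniform controllability times of the latter were determined by Koike and Laheurte \cite{KL}, after a lower bound of Lissy \cite{Li}. These are the closest works on the linear side. We take from \cite{KL} the use of Blaschke products and the reduction to observation over an infinite time.

In this paper, we prove that in every geometry
\begin{equation}\label{intro1}
T_\beta\asymp\frac1{\log\beta+\sqrt{\Lambda_\beta}}\qquad\text{as }\beta\to\infty
\end{equation}
(Theorem \ref{thmA}). The nonlinearity therefore improves the order of the minimal time, in the sense that $T_\beta\log\beta\to0$, exactly when
\begin{equation}\label{H}
\lim_{m\to+\infty}\frac{a(m)}{\log^2m}=+\infty .
\end{equation}
Under \eqref{H}, optimal controls must raise the mortality to the order of $\Lambda_\beta$ (Corollary \ref{cor}), and we find the exact constant for several refuges (Theorem \ref{thmB}). For instance, let $\Omega\setminus\omega$ be a closed ball of radius $L$ contained in $\Omega$, let $y^0\ge0$, and let $r$ be the distance from the center to the support of $y^0$. Then
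\begin{equation}\label{defTheta}
\lim_{\beta\to\infty}\sqrt{\Lambda_\beta}\,T_\beta=\Theta(L,r):=\tfrac12\Big((L-r)^{2/3}+(L+r)^{2/3}\Big)^{3/2}.
\end{equation}
The extreme values $\Theta(L,L)=L$ and $\Theta(L,0)=\sqrt2L$ are, through the weight just mentioned, the counterparts of the constants $2$ and $2+2\sqrt2$ of \cite{KL}. Those constants concern the worst datum for a linear equation on an interval. Three further difficulties arise here.
\begin{itemize}
\item The damping is not given. The control has to create it, and the exact constant is reached only if almost the whole bound $\beta$ is used for that purpose (Proposition \ref{pump}).
\item The lower bound must hold for each fixed datum and in every dimension. We use an explicit adjoint solution that stays bounded outside a ball and becomes positive inside it (Lemmas \ref{outside} and \ref{inside}).
\item The upper bound must follow the position of the datum in the refuge. This requires an observability inequality localized in space (Lemma \ref{obs}).
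\end{itemize}

Section \ref{prelim} collects the tools. Section \ref{exist} deals with the existence of states and of optimal controls. The damped heat equation is studied in Section \ref{linear}, and the main theorems are stated and proved in Section \ref{main}. Section \ref{concl} lists what remains open.

\section{Preliminary results}\label{prelim}
Solutions in $\Omega$ are weak solutions in $L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^\star)$. Supports are essential supports, taken in $\overline\Omega$. The letters $c$ and $C$ denote positive constants independent of $k$ and $\beta$.

For $k\ge0$, consider the damped heat equation
\begin{equation}\label{lin}
u_t-\Delta u+k^2u=w\chi_\omega,\qquad\partial_\nu u=0,\qquad u(0)=u^0 .
\end{equation}
The maximum principle gives
\begin{equation}\label{max}
\|u(t)\|_{L^\infty(\Omega)}\le e^{-k^2t}\|u^0\|_{L^\infty(\Omega)}+t\|w\|_{L^\infty(\omega_T)} .
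\end{equation}
We define the cost
\[
N_k(u^0,T):=\inf\{\|w\|_{L^\infty(\omega_T)}:\ u(T)=0\}.
\]
It is subadditive in $u^0$ and non-increasing in $T$. The infimum is attained, by weak-$\star$ compactness. Multiplying an undamped trajectory by $e^{-k^2t}$ shows that $N_k\le N_0$. We use one controllability result from the literature: the Neumann heat equation is null controllable by bounded controls, with the usual cost.

\begin{theorem}[\cite{FGGP1,FGGP2}]\label{known}
There is $C_0=C_0(\Omega,\omega)>0$ such that $N_0(u^0,T)\le e^{C_0/T}\|u^0\|_{L^2(\Omega)}$ for all $u^0\in L^2(\Omega)$ and $0<T\le1$.
\end{theorem}

Given $L>0$, we set
\[
h(r,\psi):=(L-r)\cos\psi+(L+r)\sin\psi,\qquad r\ge0,\quad0\le\psi\le\pi/4 .
\]
This function is non-increasing in $r$. For $0\le r\le L$, the function $\Theta$ of \eqref{defTheta} satisfies
\begin{equation}\label{ladder}
\Theta(L,r)=\inf_{0<\psi<\pi/4}\frac{h(r,\psi)}{\sin2\psi}.
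\end{equation}
Indeed, the quotient equals $\frac{L-r}{2\sin\psi}+\frac{L+r}{2\cos\psi}$, and its infimum corresponds to $\tan^3\psi=(L-r)/(L+r)$. Note that $\Theta$ is continuous and non-increasing in $r$, and that $L<\Theta(L,r)\le\sqrt2L$ when $r<L$.

For $k\ge1$ and $0<\psi<\pi/4$, let $\Gamma_\psi$ be the branch of hyperbola
\[
z=k^2\sin 2(\psi+i\eta),\qquad\eta\in\R,
\]
oriented upwards. It lies in a sector $\{\re z\ge c|z|\}$, and $[k^2,\infty)$ lies to its right. Let $\kappa_\pm=\sqrt{k^2\pm z}$ be the principal roots. On $\Gamma_\psi$ we have $\kappa_\pm=k(\cos(\psi+i\eta)\pm\sin(\psi+i\eta))$, so that
\begin{equation}\label{hyp}
\re\kappa_\pm=k(\cos\psi\pm\sin\psi)\cosh\eta,\qquad|\kappa_-|\le|\kappa_+|\le2k\cosh\eta,\qquad|\mathrm dz|\le2k^2\cosh2\eta\dd\eta .
\end{equation}
Since $\re z=k^2\sin2\psi\cosh2\eta$, we get, for $s,r\ge0$,
\begin{equation}\label{key}
\big|e^{-sz+L\kappa_+-r\kappa_-}\big|=\exp\big(-sk^2\sin2\psi\cosh2\eta+k\,h(r,\psi)\cosh\eta\big).
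\end{equation}
Finally, let $g$ be holomorphic in $\{\re z>0\}$ with at most exponential growth in $|z|^{1/2}$. Closing the contour to the right gives
\begin{equation}\label{cauchy}
e^{-s\lambda}g(\lambda)=\frac1{2\pi i}\int_{\Gamma_\psi}\frac{e^{-sz}g(z)}{\lambda-z}\dd z,\qquad s>0,\quad\lambda\ge k^2 .
\end{equation}

\section{Existence results}\label{exist}
Because of the Neumann condition, the total population obeys an ordinary differential equation. This extends the well-posedness result of \cite{KDM} to unbounded mortalities.

\begin{proposition}\label{wp}
For every $v\in L^\infty(\omega_T)$, system \eqref{model} has a unique solution, and $m=l(y)$ satisfies
\begin{equation}\label{ode}
m'+a(m)m=\int_\omega v\dd x,\qquad m(0)=l(y^0).
\end{equation}
If $\|v\|_{L^\infty(\omega_T)}\le\beta$ and $l(y^0)\le M_\beta$, then $a(m(t))\le\Lambda_\beta$ on $[0,T]$.
\end{proposition}
\begin{proof}
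Testing \eqref{model} with $1$ gives \eqref{ode}. This equation has a unique solution $m$, which is global because $|m|'\le|\int_\omega v|$. Uniqueness for \eqref{model} follows.

Conversely, let $y$ solve the linear heat equation with the potential $a(m(t))$ and the data of \eqref{model}. Then $l(y)$ and $m$ solve the same linear Cauchy problem, so $l(y)=m$ and $y$ solves \eqref{model}. The last assertion holds because $m'\le0$ whenever $m\ge M_\beta$.
\end{proof}

Next, we compare \eqref{model} with \eqref{lin}.
\begin{lemma}\label{gauge}
\begin{enumerate}
\item[(i)] If $N_0(y^0,T)\le\beta$, then $T_\beta\le T$.
\item[(ii)] If the solution of \eqref{model} satisfies $y(T)=0$ and $a(l(y(t)))\le k^2$ on $[0,T]$, then $N_k(y^0,T)\le\|v\|_{L^\infty(\omega_T)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $(u,w)$ solve \eqref{lin} with $k=0$, $u^0=y^0$, $u(T)=0$ and $|w|\le\beta$. The solution of $\lambda'=-a(\lambda\,l(u))\lambda$, $\lambda(0)=1$, stays in $(0,1]$. Then $y=\lambda u$ solves \eqref{model} with $v=\lambda w$.

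(ii) Put $B(t)=\int_0^ta(l(y(s)))\dd s\le k^2t$. Then $u=e^{B(t)-k^2t}y$ solves \eqref{lin} with $w=e^{B(t)-k^2t}v$.
\end{proof}

\begin{proposition}\label{attained}
For $\beta$ large, $T_\beta\le2C_0/\log\beta$ and the infimum in \eqref{opt} is attained.
\end{proposition}
\begin{proof}
For $T=2C_0/\log\beta$, Theorem \ref{known} gives $N_0(y^0,T)\le\sqrt\beta\,\|y^0\|_{L^2(\Omega)}\le\beta$, and Lemma \ref{gauge}(i) applies.

Take a minimizing sequence $(T_j,v_j)$ and extend $v_j$ by zero to $(0,T_\beta+1)$. Along a subsequence, $v_j\rightharpoonup v$ weakly-$\star$, with $|v|\le\beta$. The masses $m_j$ are uniformly Lipschitz, so they converge uniformly to the solution of \eqref{ode}. By Duhamel's formula, $y_j(t)\rightharpoonup y(t)$ in $L^2(\Omega)$ for each $t$, where $y$ is the state associated with $v$. Hence $y(t)=0$ for $t>T_\beta$, and $y(T_\beta)=0$ by continuity.
\end{proof}

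\section{Cost estimates for the damped heat equation}\label{linear}
In this section we give conditions on $\tau$ under which $N_k(y^0,\tau/k)$ is exponentially large, or tends to zero, as $k\to\infty$.

\subsection{Lower bound}
For $L>0$, $k\ge1$, $s>0$ and $x\in\R^n$, define
\begin{equation}\label{defphi}
\varphi(s,x):=\frac1{(2\pi)^n}\int_{\R^n}\exp\Big(-s(k^2+|\xi|^2)+L\sqrt{2k^2+|\xi|^2}+ix\cdot\xi\Big)\dd\xi .
\end{equation}
This function is real, smooth and radial, and it solves $\varphi_s-\Delta\varphi+k^2\varphi=0$. It is a damped analogue of the singular heat solutions used in \cite{EZ,FZ1}.

\begin{lemma}\label{outside}
For every $\varepsilon>0$ there is $C$ such that $|\varphi(s,x)|+|\nabla\varphi(s,x)|\le C$ for all $k\ge1$, $s>0$ and $|x|\ge L+\varepsilon$.
\end{lemma}
\begin{proof}
Fix $\psi>0$ so small that $h(L+\varepsilon,\psi)\le-\varepsilon/2$. We apply \eqref{cauchy} with $g(z)=e^{L\kappa_+}$ and $\lambda=k^2+|\xi|^2$. This expresses the convolution with $\varphi(s,\cdot)$ as a norm-convergent integral of the operators $(\kappa_-^2-\Delta)^{-1}$ on $L^2(\R^n)$. The kernel of $(\kappa^2-\Delta)^{-1}$ is
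\[
G_\kappa(x)=(2\pi)^{-n/2}(\kappa/|x|)^{n/2-1}K_{n/2-1}(\kappa|x|).
\]
The asymptotics of the modified Bessel functions give $|G_\kappa(x)|+|\nabla G_\kappa(x)|\le C|\kappa|^ne^{-|x|\re\kappa}$ for $|x|\ge L$ and $\re\kappa\ge\cos\psi-\sin\psi$. Consequently
\[
\varphi(s,x)=\frac1{2\pi i}\int_{\Gamma_\psi}e^{-sz+L\kappa_+}G_{\kappa_-}(x)\dd z,\qquad|x|>L .
\]
For $|x|\ge L+\varepsilon$, it follows from \eqref{hyp} and \eqref{key} that
\[
|\varphi|+|\nabla\varphi|\le C\int_\R(k\cosh\eta)^{n+2}e^{-\frac\varepsilon2k\cosh\eta}\dd\eta\le C.\qedhere
\]
\end{proof}

\begin{lemma}\label{inside}
Let $\tau>L$ and $0<R<2\tau-L$, and set $p(r):=\min_{0\le\psi\le\pi/4}\big(h(r,\psi)-\tau\sin2\psi\big)$. Then, for $k$ large,
\[
\varphi(\tau/k,x)\ge c\,k^{n/2}e^{kp(|x|)}\qquad\text{for all }|x|\le R .
\]
\end{lemma}
\begin{proof}
We may take $x=re_1$ with $0\le r\le R$. After rescaling $\xi$,
\[
\varphi(\tau/k,x)=\Big(\frac k{2\pi}\Big)^n\int_{\R^n}e^{k\Phi(\xi)}\dd\xi,\qquad\Phi(\xi)=-\tau(1+\xi\cdot\xi)+L\sqrt{2+\xi\cdot\xi}+ir\xi_1 .
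\]

\noindent\textbf{Step 1.} We locate a saddle point. For $0\le\sigma\le1$, let
\[
P(\sigma):=\Phi(i\sigma e_1)=-\tau(1-\sigma^2)+L\sqrt{2-\sigma^2}-r\sigma .
\]
The substitution $\sigma=\cos\psi-\sin\psi$ shows that $\min_{[0,1]}P=p(r)$. We have $P'(0)=-r\le0$, $P'(1)=2\tau-L-r>0$ and $P''=2\tau-2L(2-\sigma^2)^{-3/2}\ge2(\tau-L)$. The minimum is thus attained at the unique zero of $P'$, which we denote by $\sigma$ from now on.

At $i\sigma e_1$ the gradient of $\Phi$ vanishes, and its Hessian is $-\operatorname{diag}(q_1,\dots,q_n)$. Here $q_1=P''(\sigma)$ and $q_j=2\tau-L(2-\sigma^2)^{-1/2}$ for $j\ge2$. All the $q_j$ belong to $[2(\tau-L),2\tau]$.

\noindent\textbf{Step 2.} We move the contour to $\R^n+i\sigma e_1$. This is allowed, since $\re(2+\xi\cdot\xi)\ge1$ during the shift and the integrand has Gaussian decay. For $X>0$ and $Y\in\R$, one has $(\re\sqrt{X+iY})^2\le X+Y^2/(4X)$. With $X=2-\sigma^2+|\xi|^2\ge1$ and $Y=2\sigma\xi_1$, this yields
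\[
\re\sqrt{X+iY}\le\sqrt{2-\sigma^2+2|\xi|^2}\le\sqrt{2-\sigma^2}+|\xi|^2 .
\]
Therefore
\begin{equation}\label{dom}
\re\Phi(i\sigma e_1+\xi)\le p(r)-(\tau-L)|\xi|^2,\qquad\xi\in\R^n .
\end{equation}

\noindent\textbf{Step 3.} We pass to the limit in
\[
(2\pi)^nk^{-n/2}e^{-kp(r)}\varphi(\tau/k,x)=\int_{\R^n}\exp\Big(k\big[\Phi(i\sigma e_1+\xi/\sqrt k)-p(r)\big]\Big)\dd\xi .
\]
By Taylor's formula, the integrand tends to $\exp(-\frac12\sum q_j\xi_j^2)$, locally uniformly in $\xi$ and uniformly in $r\in[0,R]$. By \eqref{dom}, it is dominated by $e^{-(\tau-L)|\xi|^2}$. So the integral converges, uniformly in $r$, to a limit which is at least $(\pi/\tau)^{n/2}$.
\end{proof}

\begin{proposition}\label{lower}
Let $B(x_*,L_0)\subset D$ be an open ball with $r:=\dist(x_*,\supp y^0)<L_0$. Assume that $r=0$ or that $y^0\ge0$. If $0<\tau<\Theta(L_0,r)$, there is $\delta>0$ such that $N_k(y^0,\tau/k)\ge e^{\delta k}$ for $k$ large.
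\end{proposition}
\begin{proof}
Take $x_*=0$. Choose $L\in(r,L_0)$ and $\tau_1$ with $\max(\tau,L)<\tau_1<\Theta(L,r)$. Then choose $\varepsilon>0$ with $R:=L+3\varepsilon<\min(L_0,2\tau_1-L)$. Let $\zeta\in C_c^\infty(B(0,R))$ be non-negative and equal to $1$ on $B(0,L+2\varepsilon)$.

If $r>0$, we set $\phi=\varphi$. If $r=0$, we pick $\rho\in C_c^\infty(B(0,\varepsilon))$ with $\int y^0\rho\ne0$ and set $\phi(s)=\varphi(s)*\rho$. In both cases, Lemma \ref{outside} gives $|\phi|+|\nabla\phi|\le C$ on $\supp\nabla\zeta$.

\noindent\textbf{Step 1.} Let $(u,w)$ solve \eqref{lin} with $u^0=y^0$ and $u(\tau/k)=0$. We test the equation with $\zeta(x)\phi(\tau_1/k-t,x)$, which vanishes in $\omega$, and obtain
\[
I_k:=\int_\Omega\zeta y^0\phi(\tau_1/k)\dd x=-\int_0^{\tau/k}\!\!\int_\Omega u(t)\,\big(2\nabla\zeta\cdot\nabla\phi+\phi\Delta\zeta\big)(\tau_1/k-t)\dd x\dd t .
\]
By \eqref{max}, $|I_k|\le C(1+\|w\|_{L^\infty})$. It remains to show that $|I_k|\ge ce^{2\delta k}$ for some $\delta>0$.

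\noindent\textbf{Step 2.} Suppose that $r>0$, so that $y^0\ge0$. We apply Lemma \ref{inside} with $\tau_1$. Since $\tau_1<\Theta(L,r)$ and $h(r,0)=L-r>0$, formula \eqref{ladder} gives $p(r)>0$. By continuity, $p(|x|)\ge2\delta>0$ near a point of $\supp y^0$ of norm $r$. As $\varphi(\tau_1/k)$ is positive on all of $\supp\zeta$, we get $I_k\ge ce^{2\delta k}$.

\noindent\textbf{Step 3.} Suppose that $r=0$, and put $2\delta=\sqrt2L-\tau_1>0$. The Fourier transform of $e^{-2\delta k}\phi(\tau_1/k)$ is
\[
\exp\Big(-\frac{\tau_1}k|\xi|^2+L\big(\sqrt{2k^2+|\xi|^2}-\sqrt2k\big)\Big)\widehat\rho(\xi).
\]
The exponential factor tends to $1$, and it is at most $1$ because $\tau_1>L$. Hence $e^{-2\delta k}\phi(\tau_1/k)\to\rho$ in $L^2(\R^n)$, and $e^{-2\delta k}I_k\to\int y^0\rho\ne0$.
\end{proof}

\subsection{Upper bound}
We begin with an observability inequality on an interval.

\begin{lemma}\label{obs}
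Let $0\le r<L$ and $\tau>\Theta(L,r)$. For $k$ large, every solution of $\phi_s-\phi_{xx}+k^2\phi=0$ in $(-L,L)$ which is a finite sum of Dirichlet modes satisfies
\[
\int_{r\le|x|\le L}|\phi(\tau/k,x)|^2\dd x\le\int_0^{\tau/k}\big(|\phi_x(s,-L)|^2+|\phi_x(s,L)|^2\big)\dd s .
\]
\end{lemma}
\begin{proof}
Each side is the sum of the contributions of the even and odd parts of $\phi$. We may therefore assume that
\[
\phi(s,x)=\sum_{j=1}^Jc_je^{-\mu_js}\frac{\sin\nu_j(L-x)}{\nu_j},\qquad\mu_j=k^2+\nu_j^2,
\]
with $\nu_j=(j-\frac12)\pi/L$ in the even case and $\nu_j=j\pi/L$ in the odd case. Set
\[
f(s):=-\phi_x(s,L)=\sum_jc_je^{-\mu_js},\qquad F(z):=\sum_j\frac{c_j}{\mu_j-z},\qquad\|f\|:=\|f\|_{L^2(0,\infty)} .
\]
By \eqref{ladder}, we can fix $\psi\in(0,\pi/4)$ such that $\delta:=\tau\sin2\psi-h(r,\psi)>0$. The constants below do not depend on $J$ or on the $c_j$.

\noindent\textbf{Step 1.} We bound $F$ on $\Gamma_\psi$. The rational function $H(z)=F(z)\prod_{j\le J}\frac{\mu_j-z}{\mu_j+z}$ vanishes at infinity, and its poles are among the $-\mu_j$. So it is the Laplace transform of a function in $L^2(0,\infty)$. On the imaginary axis, $|H|=|F|$ and $F(z)=\int_0^\infty f(s)e^{zs}\dd s$. By Plancherel's theorem, that function has norm $\|f\|$. Thus $|H(z)|\le\|f\|/\sqrt{2\re z}$ for $\re z>0$, and
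\[
|F(z)|\le\frac{\|f\|}{\sqrt{2\re z}}\prod_{j=1}^\infty\Big|\frac{\mu_j+z}{\mu_j-z}\Big|,
\]
since each added factor is at least $1$. By Euler's product formulas, the infinite product equals
\[
\Big|\frac{\cosh L\kappa_+}{\cosh L\kappa_-}\Big|\quad\text{in the even case},\qquad\Big|\frac{\kappa_-\sinh L\kappa_+}{\kappa_+\sinh L\kappa_-}\Big|\quad\text{in the odd case}.
\]
Together with \eqref{hyp}, this gives
\begin{equation}\label{boundF}
|F(z)|\le C\|f\|\,\big|e^{L\kappa_+-L\kappa_-}\big|\qquad\text{on }\Gamma_\psi .
\end{equation}

\noindent\textbf{Step 2.} We estimate $\phi$ and the tail of $f$. For $0\le x\le L$, the function $g_x(z)=\sinh((L-x)\kappa_-)/\kappa_-$ is entire, and $|g_x(z)|\le Le^{(L-x)\re\kappa_-}$. By \eqref{cauchy},
\[
\phi(s,x)=\frac1{2\pi i}\int_{\Gamma_\psi}e^{-sz}F(z)g_x(z)\dd z,\qquad f(s)=\frac1{2\pi i}\int_{\Gamma_\psi}e^{-sz}F(z)\dd z .
\]
For $r\le x\le L$ we have $0<h(x,\psi)\le h(r,\psi)$, and hence
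\[
-\tau\sin2\psi\cosh2\eta+h(x,\psi)\cosh\eta\le-\delta\cosh2\eta .
\]
Moreover, $k^2\int_\R\cosh2\eta\,e^{-k\delta\cosh2\eta}\dd\eta\le Ce^{-\delta k/2}$. From \eqref{key} and \eqref{boundF} we obtain, for $r\le x\le L$ and $s\ge0$,
\[
|\phi(\tau/k,x)|\le Ce^{-\delta k/2}\|f\|,\qquad|f(\tau/k+s)|\le Ce^{-\delta k/2}e^{-sk^2\sin2\psi}\|f\| .
\]
For $k$ large, the second estimate implies $\|f\|\le2\|f\|_{L^2(0,\tau/k)}$. The first one then proves the lemma.
\end{proof}

By duality, we can control the equation in a slab. The details are given in Appendix \ref{app}.

\begin{corollary}\label{slab}
Let $0\le r<L$, $\tau>\Theta(L,r)$ and $S=\{x\in\R^n:|x_1|<L\}$. For $k$ large and every $u^0\in L^2(S)$ vanishing in $\{|x_1|<r\}$, there is $U\in L^2(\R\times S)$, vanishing for $t\notin[0,\tau/k]$, such that
\[
U_t-\Delta U+k^2U=\delta_{t=0}\otimes u^0\quad\text{in }\mathcal D'(\R\times S),\qquad\|U\|_{L^2(\R\times S)}\le C\|u^0\|_{L^2(S)} .
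\]
\end{corollary}

\begin{proposition}\label{upper}
Assume that $\Omega\setminus\omega$ is the union of finitely many disjoint compact sets $K_i\subset\Omega$, and let $\tau_0>0$. Suppose that, for each $i$ and each $x_0\in K_i\cap\supp y^0$, some open slab containing $K_i$ satisfies $\Theta(L,r)<\tau_0$, where $L$ is its half-width and $r$ is the distance from $x_0$ to its median hyperplane. Then $N_k(y^0,\tau/k)\to0$ as $k\to\infty$, for every $\tau>\tau_0$.
\end{proposition}
\begin{proof}
\textbf{Step 1.} We show that each $x_0\in\supp y^0$ is the center of an open ball $V$ such that, for $k$ large,
\begin{equation}\label{local}
N_k(u^0,\tau_0/k)\le Ck^{n+2}\|u^0\|_{L^\infty(\Omega)}\qquad\text{whenever }u^0=0\text{ outside }V .
\end{equation}

Suppose first that $x_0\in K_i$. Choose coordinates in which the corresponding slab is $S=\{|x_1|<L\}$. Let $\zeta\in C_c^\infty(\Omega\cap S)$ be equal to $1$ near $K_i$ and to $0$ near the other $K_j$. If $V$ is small, then $\zeta=1$ near $\overline V$, and $V\subset\{|x_1|\ge r'\}$ for some $r'\ge0$ with $\Theta(L,r')<\tau_0$. Let $U$ be given by Corollary \ref{slab}.

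The function $u=\zeta U$ solves \eqref{lin} and vanishes for $t\ge\tau_0/k$. Its control $w=-2\nabla\zeta\cdot\nabla U-U\Delta\zeta$ is supported in $\omega$. Near $\supp\nabla\zeta$, the function $U$ solves the homogeneous equation for all $t\in\R$. The variables $(k^2t,kx)$ make that equation independent of $k$, so interior estimates give $|U|+k^{-1}|\nabla U|\le Ck^{(n+2)/2}\|U\|_{L^2}$ on $\supp\nabla\zeta$. This proves \eqref{local}.

Suppose now that $x_0\notin\bigcup K_i$. Take $V$ small, and $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $\bigcup K_i$ and to $0$ near $\overline V$. Let $U$ be the uncontrolled solution of \eqref{lin}, extended by zero for $t<0$. Then $u=(1-kt/\tau_0)(1-\zeta)U$ joins $u^0$ to $0$ in time $\tau_0/k$, with the control
\[
w=-\frac k{\tau_0}(1-\zeta)U+\Big(1-\frac{kt}{\tau_0}\Big)\big(2\nabla\zeta\cdot\nabla U+U\Delta\zeta\big).
\]
This control vanishes outside $\omega$. By \eqref{max} and interior estimates, it is bounded by $Ck\|u^0\|_{L^\infty(\Omega)}$.

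\noindent\textbf{Step 2.} Cover $\supp y^0$ by finitely many such balls $V_j$. There is $d>0$ such that $\varrho:=\dist(\cdot,\supp y^0)\ge d$ in $\Omega':=\Omega\setminus\bigcup V_j$. Let $u$ be the uncontrolled solution starting from $y^0$, and let $0<\varepsilon<\tau-\tau_0$. By \eqref{max},
\[
\|u(\varepsilon/k)\|_{L^\infty(\Omega)}\le e^{-\varepsilon k}\|y^0\|_{L^\infty(\Omega)} .
\]
The Davies--Gaffney energy estimate $\frac{\mathrm d}{\mathrm dt}\int e^{2\lambda\varrho}u^2\le2\lambda^2\int e^{2\lambda\varrho}u^2$, with $\lambda=dk/(2\varepsilon)$, gives
\[
\|u(\varepsilon/k)\|_{L^2(\Omega')}\le e^{-d^2k/(4\varepsilon)}\|y^0\|_{L^2(\Omega)} .
\]
We split $u(\varepsilon/k)$ into its restrictions to the sets $V_j\setminus\bigcup_{i<j}V_i$ and to $\Omega'$. We apply \eqref{local} to the former and Theorem \ref{known} to the latter. By subadditivity,
\[
N_k(y^0,\tau/k)\le Ck^{n+2}e^{-\varepsilon k}+C\exp\Big(k\Big(\frac{C_0}{\tau_0}-\frac{d^2}{4\varepsilon}\Big)\Big).
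\]
If $\varepsilon$ is small enough, the right-hand side tends to zero.
\end{proof}

\section{Resolution of the time-optimal problem}\label{main}
\subsection{From the damped equation to the nonlocal one}
We first show that the control can produce a damping close to $\Lambda_\beta$ and use it at the same time.

\begin{proposition}\label{pump}
Assume that $a$ is unbounded. If $N_k(y^0,\tau/k)\le1$ for all large $k$, then
\[
\limsup_{\beta\to\infty}\sqrt{\Lambda_\beta}\,T_\beta\le\tau .
\]
\end{proposition}
\begin{proof}
Fix $\theta\in(0,1)$, and $\gamma>0$ with $(1+\gamma)(1+2\gamma)\theta<1$. Fix $\Psi\in C_c^\infty(\omega)$ with $\int\Psi=1$ and $0\le\Psi\le(1+\gamma)/|\omega|$. Set
\[
M=M_{\theta\beta},\qquad k^2=a(M),\qquad T=\tau/k,\qquad t_0=1/(\gamma k^2),
\]
so that $k^2M=\theta\beta|\omega|$. Both $M$ and $k$ tend to infinity with $\beta$. In particular $M=o(\beta)$, and we may assume that $|l(y^0)|\le M$ and $2t_0<T$.

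\noindent\textbf{Step 1.} We prescribe the total population. Let $m$ go linearly from $l(y^0)$ to $M$ on $[0,t_0]$, stay equal to $M$ on $[t_0,T-t_0]$, and go linearly to $0$ on $[T-t_0,T]$. Put $b=a(m)$ and $B(t)=\int_0^tb$. Since $|m|\le M$, $|m'|\le2\gamma k^2M$ and $0<b\le k^2$, we have
\begin{equation}\label{profile}
|m'+bm|\le(1+2\gamma)\theta\beta|\omega|,\qquad0\le k^2t-B(t)\le2/\gamma .
\end{equation}

\noindent\textbf{Step 2.} We build a trajectory with this total population. Let $(u,w)$ solve \eqref{lin} with $u^0=y^0$, $u(T)=0$ and $|w|\le1$. The pair $(\tilde u,\tilde w)=e^{k^2t-B(t)}(u,w)$ solves $\tilde u_t-\Delta\tilde u+b\tilde u=\tilde w\chi_\omega$. By \eqref{max} and \eqref{profile}, it is bounded independently of $\beta$. Define
\[
\rho:=m-l(\tilde u),\qquad y:=\tilde u+\rho\Psi .
\]
Then $\rho(0)=\rho(T)=0$, so $y(0)=y^0$ and $y(T)=0$. Also $l(y)=m$, so $a(l(y))=b$. Since $\rho'+b\rho=m'+bm-\int_\omega\tilde w$, the function $y$ solves \eqref{model} with
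\[
v=\tilde w+\Big(m'+bm-\int_\omega\tilde w\dd x\Big)\Psi-\rho\,\Delta\Psi .
\]

\noindent\textbf{Step 3.} We check the constraint. By \eqref{profile},
\[
\|v\|_{L^\infty(\omega_T)}\le(1+\gamma)(1+2\gamma)\theta\beta+C(1+M),
\]
which is at most $\beta$ for $\beta$ large. Hence $T_\beta\le\tau/k$. Finally, $k^2=\theta\beta|\omega|/M_{\theta\beta}\ge\theta\beta|\omega|/M_\beta=\theta\Lambda_\beta$. We conclude by letting $\theta\to1$.
\end{proof}

In the other direction, we have the following bound for all admissible controls.

\begin{proposition}\label{need}
Suppose that $N_k(y^0,\tau/k)\ge e^{\delta k}$ for some $\tau,\delta>0$ and all large $k$. Then, for $\beta$ large, every solution of \eqref{model} with $|v|\le\beta$ and $y(T)=0$ satisfies
\begin{equation}\label{needeq}
T\ge\frac{\tau}{\sqrt A+\frac2\delta\log\beta},\qquad\text{where }A:=\max_{0\le t\le T}a(l(y(t)))\le\Lambda_\beta .
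\end{equation}
\end{proposition}
\begin{proof}
The inequality $A\le\Lambda_\beta$ comes from Proposition \ref{wp}. Let $k=\sqrt A+\frac2\delta\log\beta$. If $T<\tau/k$, Lemma \ref{gauge}(ii) gives $\beta^2\le e^{\delta k}\le N_k(y^0,T)\le\beta$, which is false for $\beta>1$.
\end{proof}

\subsection{Order of magnitude of the minimal time}
\begin{theorem}\label{thmA}
Under Assumption \ref{ass}, there are $c,C>0$ such that, for $\beta$ large,
\[
\frac c{\log\beta+\sqrt{\Lambda_\beta}}\le T_\beta\le\frac C{\log\beta+\sqrt{\Lambda_\beta}} .
\]
In particular, $T_\beta\log\beta\to0$ if and only if \eqref{H} holds.
\end{theorem}
\begin{proof}
The support of $y^0$ meets $D$, so Proposition \ref{lower} applies with $r=0$. Proposition \ref{need} then gives the lower bound.

By Proposition \ref{attained}, $T_\beta\le C/\log\beta$, which suffices if $a$ is bounded. Suppose that $a$ is unbounded. We let \eqref{lin} evolve freely during a time $\tau/k$ and then use Theorem \ref{known}. This gives
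\[
N_k(y^0,2\tau/k)\le e^{k(C_0/\tau-\tau)}\|y^0\|_{L^2(\Omega)},
\]
which tends to zero if $\tau^2>C_0$. By Proposition \ref{pump}, $T_\beta\le C/\sqrt{\Lambda_\beta}$, and the upper bound follows.

Finally, $\log\beta=\log M_\beta+\log\Lambda_\beta-\log|\omega|$, and $\beta\mapsto M_\beta$ is an increasing bijection of $(0,\infty)$. Hence \eqref{H} is equivalent to
\begin{equation}\label{H2}
\log\beta=o\big(\sqrt{\Lambda_\beta}\big),
\end{equation}
and this proves the last assertion.
\end{proof}

\subsection{Exact asymptotics of the minimal time}
\begin{theorem}\label{thmB}
Let Assumption \ref{ass} and \eqref{H} hold. Then $\sqrt{\Lambda_\beta}\,T_\beta\to\tau^*$ as $\beta\to\infty$ in each of the following cases.
\begin{enumerate}
\item[(i)] The set $\Omega\setminus\omega$ is the union of finitely many disjoint closed balls $\overline B(x_i,L_i)\subset\Omega$. The datum is non-negative and does not vanish almost everywhere in any of them. Here
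\[
\tau^*=\max_i\Theta(L_i,r_i),\qquad r_i=\dist(x_i,\supp y^0).
\]
\item[(ii)] We have $n=1$, and $\omega$ is a finite union of open intervals with disjoint closures. The datum is non-negative and does not vanish almost everywhere in any component of $D$. Here $\tau^*$ is given by the same formula. For an interior component, $x_i$ is its midpoint and $L_i$ is half its length. For a component with an endpoint on $\partial\Omega$, $x_i$ is that endpoint and $L_i$ is its length.
\item[(iii)] The set $\Omega\setminus\omega$ is a compact convex subset of $\Omega$, symmetric about a point $x_*\in\supp y^0$. The datum may change sign. Here $\tau^*=\sqrt2\dist(x_*,\omega)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Propositions \ref{pump} and \ref{need} and by \eqref{H2}, it is enough to show that $N_k(y^0,\tau/k)$ grows at least exponentially when $\tau<\tau^*$, and tends to zero when $\tau>\tau^*$.

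\noindent\textbf{Case (i).} Since $r_i<L_i$, the lower bound is Proposition \ref{lower} applied to a ball realizing the maximum. For the upper bound, let $x_0\in\overline B(x_i,L_i)\cap\supp y^0$. Write $x_0=x_i+re$ with $|e|=1$, so that $r\ge r_i$. For $L>L_i$, the slab $\{|e\cdot(x-x_i)|<L\}$ contains the closed ball. As $L\downarrow L_i$, we have $\Theta(L,r)\to\Theta(L_i,r)\le\tau^*$. Thus Proposition \ref{upper} applies with any $\tau_0>\tau^*$.

\noindent\textbf{Case (ii).} We reflect $\Omega$ across its endpoints and obtain a circle of length $2|\Omega|$. Solutions of \eqref{lin} correspond to even solutions on the circle. The even part of a null control for an even datum is again a null control, so $N_k$ is the same for both problems. Up to finitely many points, the uncontrolled part of the circle is a union of disjoint closed arcs, namely the $\overline B(x_i,L_i)$ and their mirror images.

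The proof of Proposition \ref{lower} and Step 1 of Proposition \ref{upper} use cut-off functions supported near these arcs, and they apply without change. In Step 2 of Proposition \ref{upper}, we choose a symmetric covering. The part of the state carried by $\Omega'$ is then even, and Theorem \ref{known} applies to it. We conclude as in case (i).

\noindent\textbf{Case (iii).} Let $L_0=\dist(x_*,\omega)$, which is positive since $D\ne\emptyset$. Proposition \ref{lower} with $r=0$ gives the lower bound. Let $x_*+L_0e$ be a nearest boundary point of the convex set. A supporting hyperplane at this point also supports $B(x_*,L_0)$, so it is orthogonal to $e$. By symmetry, $\Omega\setminus\omega\subset\{|e\cdot(x-x_*)|\le L_0\}$. Since $\Theta(L,r)\le\sqrt2L$, Proposition \ref{upper} applies with any $\tau_0>\sqrt2L_0$.
\end{proof}

The growth of the population in Proposition \ref{pump} cannot be avoided.

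\begin{corollary}\label{cor}
Let Assumption \ref{ass} and \eqref{H} hold. Let $y_\beta$ be any optimal state for \eqref{opt}, and set $A_\beta=\max_ta(l(y_\beta(t)))$. Then $\liminf_{\beta\to\infty}A_\beta/\Lambda_\beta>0$, and $A_\beta/\Lambda_\beta\to1$ in the cases of Theorem \ref{thmB}. Moreover, for $\beta$ large, null controls bounded by $\beta$ which keep $l(y)$ below a level independent of $\beta$ need a time at least $c/\log\beta$.
\end{corollary}
\begin{proof}
By \eqref{needeq} and \eqref{H2},
\[
1\ge\sqrt{A_\beta/\Lambda_\beta}\ge\frac{\tau}{\sqrt{\Lambda_\beta}\,T_\beta}-o(1).
\]
This holds for some $\tau>0$ in general, and for every $\tau<\tau^*$ in the cases of Theorem \ref{thmB}. The first two assertions thus follow from Theorems \ref{thmA} and \ref{thmB}. The last one is \eqref{needeq} with $A$ bounded.
\end{proof}

\begin{remark}
If $a(m)\sim m^p$ as $m\to+\infty$, with $p>0$, then $\Lambda_\beta\sim(\beta|\omega|)^{p/(p+1)}$. By Theorem \ref{thmA}, the least bound that allows extinction in a short time $T$ is of order $T^{-2-2/p}$. For the logistic law, with $\Omega=(0,1)$, $\omega=(\alpha_1,\alpha_2)\ne\Omega$ and $y^0>0$, Theorem \ref{thmB}(ii) reads
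\[
T_\beta\sim\frac{\sqrt2\,\max(\alpha_1,1-\alpha_2)}{\big((\alpha_2-\alpha_1)\beta\big)^{1/4}} .
\]
The peak of the total population along optimal trajectories is then equivalent to $\sqrt{(\alpha_2-\alpha_1)\beta}$.
\end{remark}

\section{Concluding remarks}\label{concl}
We determined the order of the minimal extinction time for \eqref{model} in every geometry, and its exact constant under \eqref{H} in the cases of Theorem \ref{thmB}. Three questions are left open. First, we do not know whether $\sqrt{\Lambda_\beta}\,T_\beta$ converges for a general refuge. Our lower bound uses inscribed balls and our upper bound uses circumscribed slabs, and they already differ for a triangle. Second, when $r>0$ we proved \eqref{defTheta} only for non-negative data, although the upper bound holds for all signs. Third, when $a(m)$ is comparable to $\log^2m$, the two terms in \eqref{intro1} have the same order, and we have not computed the constant.

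\appendix
\section{Proof of Corollary \ref{slab}}\label{app}
Let $T=\tau/k$.

\noindent\textbf{Step 1.} Suppose that $n=1$. Let $(e_j)$ be the orthonormal Dirichlet eigenfunctions of $(-L,L)$. Set $\mu_j=k^2+(j\pi/2L)^2$, $u_j^0=\int u^0e_j$ and $b_j=(e_j'(-L),-e_j'(L))\in\R^2$. By Lemma \ref{obs}, the linear form
\[
\sum_jc_je^{-\mu_j(T-t)}b_j\longmapsto-\sum_jc_je^{-\mu_jT}u_j^0
\]
is well defined on finite sums, and its norm with respect to $L^2(0,T;\R^2)$ is at most $\|u^0\|_{L^2}$. Let $g$ be its Riesz representative in the closure of these sums. It depends linearly on $u^0$, and $\|g\|_{L^2}\le\|u^0\|_{L^2}$. Define
\[
U_j(t)=e^{-\mu_jt}u_j^0+\int_0^te^{-\mu_j(t-s)}\,b_j\cdot g(s)\dd s\qquad\text{for }0\le t\le T,
\]
and extend $U_j$ and $g$ by zero to $\R$. By construction $U_j(T)=0$, so $U_j'+\mu_jU_j=u_j^0\delta_{t=0}+b_j\cdot g$ on $\R$.

Since $|b_j|/\mu_j\le C/j$, Young's inequality gives $\|U_j\|_{L^2(\R)}\le|u_j^0|+C\|g\|_{L^2}/j$. Thus $\mathcal Ku^0:=\sum_jU_je_j$ defines a linear operator into $L^2(\R\times S)$, bounded uniformly in $k$. If $\phi\in C_c^\infty(\R\times S)$ has coefficients $\phi_j(t)$, then $\sum_j\phi_j(t)b_j=(\phi_x(t,-L),-\phi_x(t,L))=0$. The terms containing $g$ therefore disappear when we test with $\phi$, and $U=\mathcal Ku^0$ solves the required equation.

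\noindent\textbf{Step 2.} For $n\ge2$, we take the Fourier transform in $x'=(x_2,\dots,x_n)$ and set
\[
\widehat U(t,\cdot,\xi')=e^{-t|\xi'|^2}\,\mathcal K\big[\widehat{u^0}(\cdot,\xi')\big](t).
\]
Then $U$ solves the equation and vanishes for $t\notin[0,T]$. The estimate follows from Plancherel's theorem.\qed

\end{document}
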